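# Typical Values under Feedback: Sharp Sampling Rates and a Scale Free, Nearly Minimax Algorithm for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartigan showed that averages of random half-samples give confidence bounds for the center of a symmetric distribution. Khorasani and Weyer turned this into MARS, a multi-armed bandit algorithm with no scale parameter. We determine when the same principle holds for least squares in dimension $d$, with regressors that may depend arbitrarily on earlier noise. Half-sampling then fails, but sparser sampling succeeds. Up to logarithmic factors, the critical sampling rate is $1/d$ for noise of constant scale and $1/d^2$ for arbitrary symmetric noise. Below these rates, a subsample fit behaves as if the noise had been drawn after the design was fixed. Counterexamples show that both exponents are sharp.

As a consequence, an order statistic of subsample predictions is a valid index for linear contextual bandits with adversarial action sets. It uses no pseudo-rewards, no noise scale and no bound on the unknown parameter. Its regret is $\tilde O(d\sqrt n)$, which is minimax optimal, for sub-exponential noise of constant scale, symmetric or not. For arbitrary symmetric noise with a bounded moment of unknown order $q\in(1,2]$, the regret is $\tilde O(d^{3/2}n^{1/q})$.

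## 1 Introduction

A linear contextual bandit is played for $n$ rounds. In round $t$ the environment presents a finite set $\mathcal A_t$ in the unit ball of $\mathbb R^d$. This set may have any size and may depend on the whole past. The learner picks $A_t\in\mathcal A_t$ and receives
$$X_t=\langle A_t,\theta\rangle+\eta_t,$$
where $\theta$ is unknown and $\eta_t$ is noise. Performance is measured by the regret
$$R_n=\mathbb E\sum_{t=1}^n\Big(\max_{a\in\mathcal A_t}\langle a,\theta\rangle-\langle A_t,\theta\rangle\Big).$$

The standard Upper Confidence Bound (UCB) method adds a bonus to a ridge prediction and has regret $\tilde O(d\sqrt n)$ [1]. The bonus is computed from a bound on the noise scale and a bound on $\|\theta\|$. If these are too small the guarantee is lost, and if they are too large the regret grows with them.

An alternative is to refit the model on random subsets of the data and let the spread of the fits play the role of the bonus. For independent arms with symmetric rewards, MARS [17] justifies this through Hartigan's typical value theorem [13]. That argument flips the signs of the noise while the design is held fixed. It does not apply to linear bandits, where flipping one sign may change every later regressor. Contextual, heavy-tailed and asymmetric problems are all left open in [17].

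### 1.1 Related Works

Scale free methods for independent arms include the algorithm of Lattimore for bounded kurtosis [21], MARS, and its heavy-tailed extension RMM-UCB [25]. Batch ensembles [5] and Quantile of Means [6] split the rewards into groups and use an order statistic of the group averages. We take the order statistic index from there. The analysis in [6] covers tabular reinforcement learning and leaves linear function approximation open.

Exploration by resampling goes back at least to [10, 23], and naive versions can have linear regret [20]. Existing guarantees for linear bandits add artificial randomness to the rewards:

- LinPHE [19] uses pseudo-rewards matched to a known range.
- Ensemble sampling uses perturbations matched to a known scale and has regret $\tilde O(d^{3/2}\sqrt n)$ [14, 15].
- LinReBoot [26] multiplies the residuals of each arm by Gaussian weights. Its $\tilde O(d\sqrt n)$ bound is for a fixed finite set of arms and needs further technical conditions.

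Explicit confidence sets that use empirical variances and need no norm bound are given in [24].

Least squares is biased on adaptively collected data, and [9, 16] respond by modifying the estimator. The HulC [18] obtains confidence sets from subsamples of independent data. Blanc [3] shows that subsampling protects an i.i.d. sample from adaptively chosen queries. In our setting the data are themselves adaptive, and the estimator is not debiased.

### 1.2 Contributions

We prove that sparse random sampling removes the effect of feedback on least squares, uniformly over time and direction (Theorem 1). This gives a finite-sample, scale free confidence bound for every adaptive design (Theorem 2).

The resulting algorithm, LinMARS, is minimax optimal up to logarithms for noise of constant scale. With a smaller sampling rate it also handles symmetric noise with varying scale and heavy tails (Theorem 3). To our knowledge, no earlier algorithm attains the minimax rate by refitting on subsets of the observed data.

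Finally, both sampling rates are sharp in the dimension (Theorem 4). In particular, arbitrary symmetric noise costs a second factor of $d$ in the sampling rate.

### 1.3 Notation

We write $[k]=\{1,\dots,k\}$, assume $n\ge\max(d,3)$, and put $L=\log n$. Norms are Euclidean or operator norms, and $\mathrm{Lip}(\phi)$ is the Lipschitz constant of $\phi$. The letters $c,C$ denote positive constants that depend only on the number $\kappa$ introduced below. They may change from line to line. The symbol $\tilde O$ hides such constants and powers of $L$.

Section 2 constructs the confidence bound, Section 3 gives the algorithm and its regret, and Section 4 gives the counterexamples. Proofs are in the supplement.

## 2 A Randomized Upper Confidence Bound for Adaptive Data

In this section the regressors $A_t$ lie in the unit ball and may be chosen by any rule.

**Assumption 1.** *There are a filtration $(\mathcal G_t)$ and a number $\kappa\ge1$ such that $\eta_t=\rho_t\xi_t$, where $A_t$ and $\rho_t\ge0$ are $\mathcal G_t$-measurable, $\xi_t$ is $\mathcal G_{t+1}$-measurable, and*
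$$\mathbb E[\xi_t\mid\mathcal G_t]=0,\qquad \mathbb E[\xi_t^2\mid\mathcal G_t]\ge1,\qquad \mathbb E[e^{|\xi_t|/\kappa}\mid\mathcal G_t]\le2 .$$

The number $\kappa$ describes shape and carries no units. We consider two regimes, each with a complexity $\Gamma$.

* **Level regime**, $\Gamma=dL^8$. Here $\rho_t=\sigma$ for an unknown constant $\sigma>0$. This covers every nondegenerate centered i.i.d. sub-exponential noise. For log-concave noise (Gaussian, uniform, exponential, logistic), $\kappa$ is an absolute constant. Bernoulli rewards with means bounded away from $0$ and $1$ are also covered.
* **General regime**, $\Gamma=d^2L^3$. Here $\rho_t$ is arbitrary. Every conditionally symmetric noise is covered with $\kappa=2$: let $\rho_t=|\eta_t|$, include it in $\mathcal G_t$, and let $\xi_t$ be the sign of $\eta_t$ (a fair coin if $\eta_t=0$). In this regime $\sigma>0$ is any reference number, used only in the analysis.

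Let $\mathcal B=\{\max_{t\le n}\rho_t\le\sigma n^2\}$. This event always occurs in the level regime.

**Definition 1.** *Given $t$ observations, form $S\subset[t]$ by keeping each index independently with probability $p$. Independently draw $\lambda=n^{-U}$ with $U$ uniform on $[2,10]$. Let $V=\lambda I+\sum_{s\in S}A_sA_s^\top$. The subsample prediction at $a$ is*
$$\hat\mu(a)=\begin{cases}a^\top V^{-1}\sum_{s\in S}A_sX_s&\text{if }a^\top V^{-1}a\le1,\\ \infty&\text{otherwise.}\end{cases}$$

Multiplying the rewards by a positive constant multiplies $\hat\mu$ by that constant.

**Example 1.** If the actions are the coordinate vectors, then $\hat\mu(e_i)$ is the average of the sampled rewards of arm $i$, up to the tiny ridge. It is infinite exactly when none of them is sampled. For $p=1/2$ these are the averages used by MARS.

Write $\Pr^*$ and $\mathbb E^*$ for probability and expectation over auxiliary randomness, with the data held fixed. Put
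$$Y=\sum_{s\in S}\rho_s\,(a^\top V^{-1}A_s)\,\xi_s .$$
Whenever $\hat\mu(a)$ is finite, the Cauchy–Schwarz inequality gives
$$|\hat\mu(a)-\langle a,\theta\rangle-Y|=\lambda|a^\top V^{-1}\theta|\le\sqrt\lambda\,\|\theta\|\le\|\theta\|/n.\tag{1}$$
For $a\neq0$ define the standardized error $T=Y/D$, where
$$D^2=\begin{cases}\sigma^2\,a^\top V^{-1}a&\text{(level regime)},\\ \sigma^2n^{-2}+\sum_{s\in S}\rho_s^2(a^\top V^{-1}A_s)^2&\text{(general regime)}.\end{cases}$$
In both regimes $T=\sum_{s\in S}b_s\xi_s$, with $b_s=\rho_sa^\top V^{-1}A_s/D$ and $\sum_{s\in S}b_s^2\le1$.

Let $\nu_s$ be the law of $\xi_s$ given $\mathcal G_s$. After all data have been collected, draw independent $\xi_s'\sim\nu_s$ and put $T'=\sum_{s\in S}b_s\xi'_s$. The $\xi'_s$ form a decoupled tangent sequence [8], so $T'$ is the standardized error in an experiment with the same design and no feedback.

**Theorem 1.** *Let Assumption 1 hold and let $p\le1/(2\Gamma)$. Fix a twice continuously differentiable $\psi$ with $|\psi'(x)|\le1$ and $(1+|x|)|\psi''(x)|\le1$. There is an event $\mathcal E$ of probability at least $1-n^{-2}$ such that, on $\mathcal E\cap\mathcal B$,*
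$$\big|\mathbb E^*\psi(T)-\mathbb E^*\psi(T')\big|\le C\sqrt{p\Gamma}\qquad\text{for all }t\le n\text{ and }0<\|a\|\le1 .$$

*Proof.* See Section 1 of the supplement. □

The theorem needs no eigenvalue or stability condition on the design. It has the following counterpart of the typical value property as a consequence.

**Theorem 2.** *There is $\beta_0\in(0,1/2)$, depending only on $\kappa$, with the following property. Let Assumption 1 hold and let $p\le\beta_0/\Gamma$. There is an event $\mathcal E$ of probability at least $1-1/n$ such that, on $\mathcal E\cap\mathcal B$, for all $t\le n$ and $0<\|a\|\le1$,*
$$\Pr{}^*\{\hat\mu(a)\ge\langle a,\theta\rangle-\varepsilon\}\ge2\beta_0,\qquad\text{where }\varepsilon=\frac{C\sigma+\|\theta\|}{n},\tag{2}$$
*and*
$$\mathbb E^*|T|\le C.\tag{3}$$

*Proof.* See Section 2 of the supplement. □

By (2), the maximum of $M$ independent subsample predictions is below $\langle a,\theta\rangle-\varepsilon$ with conditional probability at most $(1-2\beta_0)^M$. Both $t$ and $a$ may be chosen after seeing the data.

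## 3 Algorithm and Regret Bound

The algorithm uses a high order statistic in place of the maximum. A large action set may contain an action aligned with the error of one particular fit, and the order statistic prevents that fit from determining the index.

---

**Algorithm 1** LinMARS

**Input:** sampling rate $p$, number of subsamples $M$, level $\beta$

1. **for** $t\leftarrow1$ to $n$ **do**
2. &emsp;Observe $\mathcal A_t$
3. &emsp;Draw independent subsample predictors $\hat\mu^1,\dots,\hat\mu^M$ from the first $t-1$ observations
4. &emsp;$\mathrm{UCB}_t(a)\leftarrow$ the $\lceil\beta M\rceil$th largest of $\hat\mu^1(a),\dots,\hat\mu^M(a)$
5. &emsp;Play $A_t\in\arg\max_{a\in\mathcal A_t}\mathrm{UCB}_t(a)$ and observe $X_t$

---

Each round requires $M$ least squares fits.

**Theorem 3.** *Let Assumption 1 hold. In the level regime put $q=2$. In the general regime suppose that $\mathbb E[\rho_t^q\mid A_1,\dots,A_t]\le\sigma^q$ for some $q\in(1,2]$ and all $t$. If $0<\beta\le\beta_0$, $0<p\le\beta_0/\Gamma$ and $M\ge(d+L)/\beta^3$, then*
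$$R_n\le C\beta^{-3/2}\Big(\sigma\,n^{1/q}\sqrt{dL/p}+\|\theta\|\,dL/p\Big).$$

*Proof.* See Section 3 of the supplement. □

The inputs can be chosen without knowing even the shape constant.

**Corollary 1.** *Take $\beta=1/L$, $M=\lceil(d+L)L^3\rceil$ and $p=1/(L\Gamma)$. Under the noise assumptions of Theorem 3,*
$$R_n=\begin{cases}\tilde O\big(\sigma d\sqrt n+d^2\|\theta\|\big)&\text{(level regime)},\\ \tilde O\big(\sigma d^{3/2}n^{1/q}+d^3\|\theta\|\big)&\text{(general regime)}.\end{cases}$$

*Proof.* If $1/L\le\beta_0$, apply Theorem 3. Otherwise $n\le C$, and $R_n\le2n\|\theta\|\le C\|\theta\|$. □

Within each regime these inputs depend only on $n$ and $d$. For Gaussian noise and $n\ge d^2$, every algorithm has regret $\Omega(\sigma d\sqrt n)$ for some $\|\theta\|\le\sigma$, even when $\sigma$ is known. This follows by rescaling the hypercube in [22, Theorem 24.1]. The first bound is therefore minimax optimal up to logarithms. The second applies to all conditionally symmetric noise whose conditional $q$th moment is at most $\sigma^q$, including noise that vanishes in some rounds.

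## 4 Sharpness of the Sampling Rates

**Theorem 4.** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) Let $n\ge2d^2$ and $p\ge C\log(Mn)/d$. There is an environment with $\|\theta\|\le1$ and i.i.d. uniform $\pm1$ noise in which, with probability at least $1/16$, some action $a$ has $\langle a,\theta\rangle\ge1/128$ and $\Pr^*\{\hat\mu(a)\ge0\}\le1/(2Mn)$. In this environment Algorithm 1 has $R_n\ge cn$ for every $\beta\in(0,1]$.*

*(b) Let $p\le1/2$, let $k$ be an integer with $1\le k\le cd\sqrt p$, and let $n\ge d^{Ck}$. There are fixed vectors $a,\theta$ in the unit ball with $\langle a,\theta\rangle=n^{-1/8}$, and an adaptive design of at most $n/2$ rounds with symmetric noise $|\eta_t|\le1$, after which*
$$\Pr\{\hat\mu(a)\ge0\}\le(7/8)^k+1/n .$$
*This probability is over both the data and the subsample.*

*Proof.* See Section 4 of the supplement. □

Part (a) rules out half-sampling in high dimension, for any polynomial number of subsamples. It resembles the failure of Thompson sampling without inflation [12].

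In part (b), take $k=\lceil\log^2d\rceil$ and $n=\lceil d^{Ck}\rceil$, so that $L=O(\log^3d)$. For every $p$ between $C\log^4d/d^2$ and $1/2$, a subsample is then optimistic with probability at most $d^{-c\log d}$. Hence the exponent of $d$ in $\Gamma$ cannot be lowered in either regime, whatever power of $L$ is allowed.

The second factor of $d$ comes from leverage. A sampled observation with regressor $x$ is discounted by $1/(1+x^\top V^{-1}x)$, where $V$ is built from the other sampled points. Later regressors can encode order $d^2$ earlier noise signs in this quadratic form. The effect on each discount is tiny, but widely different noise scales can amplify it. In the level regime such amplification is impossible, and the proof of Theorem 1 can replace the quadratic form by low-rank sketches.

## 5 Conclusion

Hartigan's principle extends to least squares under arbitrary feedback, provided the subsamples are sparse. The critical rate is $1/d$ for level noise and $1/d^2$ for arbitrary symmetric noise. At the first rate, subsampling gives nearly minimax regret with no knowledge of any scale.

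The results are theoretical, and the logarithmic factors have not been optimized. The subsamples are redrawn in every round, whereas MARS maintains them online. In the general regime with $q=2$, the leading term exceeds the minimax rate by a factor $\sqrt d$. Theorem 4(b) shows that raising $p$ does not remove this factor. Whether another fitting rule does, and whether Theorem 1 extends to nonlinear models, remain open.

# Supplement

## 1 Proof of Theorem 1

Rescale so that $\sigma=1$. Replace $\rho_t$ by $\min(\rho_t,n^2)$, which changes nothing on $\mathcal B$. Let $\mathcal E_0=\{\max_s|\xi_s|\le5\kappa L\}$, so that $\Pr(\mathcal E_0^c)\le2n^{-4}$. For a function $\phi$ put
$$\zeta_s(\phi)=\phi(\xi_s)-\int\phi\,d\nu_s .$$
On $\mathcal E_0$ we have $|\zeta_s(\phi)|\le CL\,\mathrm{Lip}(\phi)$. If $\phi$ is $\mathcal G_s$-measurable, then $\zeta_s(\phi)$ is a martingale difference with conditional variance at most $C\,\mathrm{Lip}(\phi)^2$.

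### 1.1 Two uniform martingale bounds

Consider functions $\phi_{w,s}:\mathbb R\to\mathbb R$, where $w$ ranges over a deterministic set in $\mathbb R^N$ and $N,\|w\|\le n^C$. Call the family *regular* if each $\phi_{w,s}$ is $\mathcal G_s$-measurable and
$$\mathrm{Lip}(\phi_{w,s})\le n^C,\qquad\mathrm{Lip}(\phi_{w,s}-\phi_{w',s})\le n^C\|w-w'\| .$$
In the next two lemmas, $I\subset[n]$ is a fixed set and $K$ is a fixed exponent on which the constants may depend.

**Lemma 1.** *For a regular family, the following holds on $\mathcal E_0$ outside an event of probability $n^{-K}$. For all $w$,*
$$\Big|\sum_{s\in I}\zeta_s(\phi_{w,s})\Big|\le C\sqrt{NL^3}\,\Big(n^{-2}+\sum_{s\in I}\mathrm{Lip}(\phi_{w,s})^2\Big)^{1/2}.$$

*Proof.* Fix $w$ and $\gamma\in\mathbb R$, and write $\zeta_s=\zeta_s(\phi_{w,s})$. As in [2], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives
$$\mathbb E\exp\Big(\gamma\sum_{s\in I}\zeta_s-\frac{\gamma^2}2\sum_{s\in I}\big(\zeta_s^2+\mathbb E[\zeta_s^2\mid\mathcal G_s]\big)\Big)\le1 .$$
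Choose a net of size $e^{CNL}$ such that every $w$ has a net point $w'$ with $\mathrm{Lip}(\phi_{w,s}-\phi_{w',s})\le n^{-3}$ for all $s$. Apply Markov's inequality at every net point and every $\gamma=\pm2^j$ with $|j|\le CL$. On $\mathcal E_0$, outside an event of probability $n^{-K}$, all these choices satisfy
$$\Big|\sum\zeta_s\Big|\le\frac{CNL}{|\gamma|}+C|\gamma|L^2\sum\mathrm{Lip}(\phi_{w,s})^2 .$$
Take $|\gamma|$ within a factor two of $(N/L)^{1/2}(n^{-2}+\sum\mathrm{Lip}(\phi_{w,s})^2)^{-1/2}$. This proves the claim on the net. Passing to a general $w$ changes the left side by at most $CLn^{-2}$ and the square root on the right by at most $n^{-5/2}$. □

The next lemma allows the functions to depend on an arbitrary quadratic form, at the cost of about $d$ parameters instead of $d^2$.

**Lemma 2.** *Let $\phi_{w,y,s}$ be a regular family, where $w$ has at most $3d$ coordinates and $y\in[0,12L]$. Suppose there are numbers $\Lambda_s(w,y)$ such that, whenever $|y'-y|\le1$,*
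$$\mathrm{Lip}(\phi_{w,y',s})\le\Lambda_s(w,y),\qquad\mathrm{Lip}(\phi_{w,y',s}-\phi_{w,y,s})\le\Lambda_s(w,y)\,|y'-y| .$$
*Then the following holds on $\mathcal E_0$ outside an event of probability $n^{-K}$. For all $w$ and all matrices $P\succeq0$ with $\|P\|\le n^{10}$, writing $y_s=\log(1+A_s^\top PA_s)$,*
$$\Big|\sum_{s\in I}\zeta_s(\phi_{w,y_s,s})\Big|\le C\sqrt{dL^6}\,\Big(1+\sum_{s\in I}\Lambda_s(w,y_s)^2\Big)^{1/2}.$$

*Proof.* We use the Johnson–Lindenstrauss lemma [7]. For $n$ vectors in $\mathbb R^d$, $\epsilon\in(0,1]$ and $CL/\epsilon^2\le r\le d$, some rank $r$ orthogonal projection, multiplied by $\sqrt{d/r}$, preserves all their squared norms within factors $e^{\pm\epsilon}$.

Let $r_j=\min(d,\lceil C4^jL\rceil)$ for $j\ge0$, and let $J\le CL$ be the first index with $r_J=d$. For a matrix $B$ put $y_s(B)=\log(1+\|BA_s\|^2)$. Applying the lemma to the vectors $P^{1/2}A_s$ gives matrices $B_j\in\mathbb R^{r_j\times d}$ with
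$$\|B_j\|^2\le n^{11},\qquad|y_s(B_j)-y_s|\le2^{-j}\ \text{ for all }s,\qquad B_J=P^{1/2}.$$
Decompose
$$\phi_{w,y_s,s}=\phi_{w,y_s(B_0),s}+\sum_{j=1}^J\big(\phi_{w,y_s(B_j),s}-\phi_{w,y_s(B_{j-1}),s}\big).$$
For $0\le j\le J$, the $j$th term belongs to a regular family indexed by $w$ and one or two matrices. The number of parameters is $N_j\le5dr_j$. The matrices depend on the data, which is permitted because Lemma 1 is uniform in the index.

The $j$th term has Lipschitz constant at most $3\cdot2^{-j}\Lambda_s(w,y_s)$. Since $N_jn^{-2}\le5$ and $N_j4^{-j}\le CdL$, Lemma 1 bounds its contribution by
$$C\sqrt{dL^4}\,\Big(1+\sum_{s\in I}\Lambda_s(w,y_s)^2\Big)^{1/2}.$$
Sum over $j$, using Lemma 1 with a larger exponent to cover the union bound. □

### 1.2 Interpolation

We replace the noise gradually, as in Lindeberg's method. Fix the data in $\mathcal E_0$, and fix $t$, $a$ and $\lambda$. All bounds will be uniform in these, so we can average over $\lambda$ at the end.

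For $r\in[0,1]$, draw $S$ as before. Independently give each $s$ a *mark* $z_s$, which equals $\xi_s$ with probability $1-r$ and is drawn from $\nu_s$ otherwise. Let $\mathbb E_r$ be the corresponding expectation. For the rest of this section $T$ denotes $\sum_{s\in S}b_sz_s$. With $F(r)=\mathbb E_r\psi(T)$, it suffices to show that $|F'(r)|\le C\sqrt{p\Gamma}$.

For each $s\le t$, let $m_s+b_sz$ be the value of the statistic on $S\cup\{s\}$ when $s$ has mark $z$. For $s\in S$ this agrees with the earlier $b_s$, and $m_s=T-b_sz_s$. The pair $(m_s,b_s)$ is independent of the event $\{s\in S\}$. Put $\phi_s(z)=\psi(m_s+b_sz)$. Differentiating the product measure gives
$$F'(r)=-p\sum_{s\le t}\mathbb E_r\zeta_s(\phi_s)=-\frac p{1-p}\,\mathbb E_r\sum_{s\notin S}\zeta_s(\phi_s).\tag{S1}$$
The same independence, with $\sum_{s\in S}b_s^2\le1$ and $\mathbb E_rz_s^2\le CL^2$, gives
$$p\,\mathbb E_r\sum_{s\notin S}b_s^2\le\mathbb E_r\sum_{s\in S}b_s^2\le1,\tag{S2}$$
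$$p\,\mathbb E_r\sum_{s\notin S}b_s^2m_s^2\le\mathbb E_r\sum_{s\in S}b_s^2(T-b_sz_s)^2\le2\mathbb E_rT^2+CL^2.\tag{S3}$$

Next, let $m$ and $b$ depend smoothly on a parameter, with derivatives $\dot m$ and $\dot b$. For $\phi(z)=\psi(m+bz)$, the derivative of $\phi'(z)$ in that parameter is
$$\dot b\,\psi'(m+bz)+\psi''(m+bz)\big(\dot b\,(m+bz)+b\dot m-\dot bm\big).$$
By the conditions on $\psi$, its absolute value is at most
$$2|\dot b|+|b\dot m-\dot bm|\qquad\text{for every }z.\tag{S4}$$

**Exceptional configurations.** We will apply Lemma 1 or Lemma 2 to at most two families, with $I=[t]\setminus S$. Call $S$ *bad* if one of the conclusions fails. For fixed $(t,S)$, the probability that $\mathcal E_0$ occurs and $S$ is bad is at most $2n^{-K}$. By Fubini's theorem and Markov's inequality, there is $\mathcal E\subset\mathcal E_0$ with $\Pr(\mathcal E)\ge1-4n^{-4}\ge1-n^{-2}$ on which
$$\Pr{}^*\{S\text{ is bad}\}\le n^{5-K}\quad\text{for all }t .$$
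We work on $\mathcal E$. Call a configuration *exceptional* if $S$ is bad or some $|z_s|$ exceeds $5\kappa n$. This has probability at most $Cn^{5-K}$, for every $r$.

Each sum of $\zeta_s$ terms estimated below has $L^2$ norm at most $n^{C_1}$ under $\mathbb E_r$, where $C_1$ does not depend on $K$. Indeed, $|b_s|\le1$ and $|m_s|\le\sum_{j}|z_j|$. Fix $K=2C_1+5$. By Cauchy–Schwarz, exceptional configurations contribute at most $C$ to the expectation of each sum. This is absorbed in the bounds that follow.

### 1.3 The general regime

Let $Z=\sum_{j\in S}\rho_jA_jz_j$, $\Sigma=\sum_{j\in S}\rho_j^2A_jA_j^\top$ and $w=(a,V,\Sigma,Z)$. For $s\notin S$, put
$$v=(V+A_sA_s^\top)^{-1}a,\qquad D_s^2=n^{-2}+v^\top\Sigma v+\rho_s^2(v^\top A_s)^2 .$$
Then $m_s=v^\top Z/D_s$ and $b_s=\rho_sv^\top A_s/D_s$.

These formulas define $\phi_{w,s}$ for every $w$ in the deterministic convex set
$$\|a\|\le1,\qquad V\succeq n^{-10}I,\qquad\Sigma\succeq0,\qquad\|V\|,\|\Sigma\|,\|Z\|\le n^C .$$
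This set contains the value of $w$ in every non-exceptional configuration. On it, $m_s$, $b_s$ and their derivatives are bounded by $n^C$. By (S4) the family is regular, with $N\le Cd^2$.

Since $\mathrm{Lip}(\phi_s)\le|b_s|$, (S1), Lemma 1 and (S2) give
$$|F'(r)|\le Cp\sqrt{d^2L^3}\;\mathbb E_r\Big(1+\sum_{s\notin S}b_s^2\Big)^{1/2}\le C\sqrt{pd^2L^3}.$$

### 1.4 The level regime

Now $\rho_s=1$ and $D^2=a^\top V^{-1}a$. Put
$$Z=\sum_{j\in S}A_jz_j,\qquad u=V^{-1}a/D,\qquad P=V^{-1}-uu^\top,\qquad v=PZ .$$
Then $T=u^\top Z$, $P\succeq0$, $\|P\|\le n^{10}$ and $\|u\|\le n^5$. For $s\notin S$ let
$$f=u^\top A_s,\qquad g=v^\top A_s,\qquad y=y_s=\log(1+A_s^\top PA_s).$$
Thus $1+A_s^\top V^{-1}A_s=e^y+f^2$ and $A_s^\top V^{-1}Z=g+fT$.

By the Sherman–Morrison formula, inserting $s$ with mark $z$ changes the numerator of $T$ to
$$D\,\frac{e^yT+f(z-g)}{e^y+f^2},$$
and it changes $D^2$ to $D^2e^y/(e^y+f^2)$. Therefore $m_s=m$ and $b_s=b$, where
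$$\alpha=(1+f^2e^{-y})^{-1/2},\qquad b=fe^{-y}\alpha,\qquad m=\alpha T-bg .$$

Regard these as functions of a free index $w=(T,u,v)$ of norm at most $n^C$, and of $y\in[0,12L]$. Both families
$$z\mapsto\psi(m+bz),\qquad z\mapsto mbz$$
are regular. Derivatives in $y$ satisfy
$$\dot\alpha=\tfrac12(1-\alpha^2)\alpha,\qquad\dot b=-\tfrac12(1+\alpha^2)b,\qquad b\dot m-\dot bm=\alpha bT .$$
In particular, $\alpha$ and $|b|$ change by at most a factor $e$ when $y$ moves by at most one. By (S4), the first family satisfies the hypothesis of Lemma 2 with
$$\Lambda_s=C|b|(1+|T|).\tag{S5}$$
For the second family, write $mb=\alpha bT-b^2g$. This quantity and its derivative in $y$ are both at most $|bT|+2b^2|g|$ in absolute value. Since $|bg|\le|T|+|m|$, Lemma 2 applies with
$$\Lambda_s=C|b|(|T|+|m|).\tag{S6}$$

We first bound $G(r)=\mathbb E_rT^2$. Identity (S1) also holds for $\psi(x)=x^2$, where
$$\zeta_s(\phi_s)=2m_sb_s\xi_s+b_s^2\Big(\xi_s^2-\int z^2\,d\nu_s\Big).$$
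By (S2), the last term contributes at most $CL^2$ to $|G'(r)|$. For the first term use Lemma 2 with (S6), followed by Cauchy–Schwarz, (S2) and (S3):
$$\begin{aligned}|G'(r)|&\le CL^2+Cp\sqrt{dL^6}\;\mathbb E_r\Big[1+|T|\Big(\sum_{s\notin S}b_s^2\Big)^{1/2}+\Big(\sum_{s\notin S}b_s^2m_s^2\Big)^{1/2}\Big]\\&\le CL^2+C\sqrt{pdL^6}\,\big(L+\sqrt{G(r)}\big).\end{aligned}$$
At $r=1$ the marks are independent and centered, so $G(1)\le C$. Since $pdL^6\le1$, the finite number $\bar G=\max_rG(r)$ satisfies $\bar G\le CL^2+C\sqrt{\bar G}$. Hence $\bar G\le CL^2$.

Finally, (S1), Lemma 2 with (S5), and (S2) give
$$|F'(r)|\le Cp\sqrt{dL^6}\;\mathbb E_r\Big[1+(1+|T|)\Big(\sum_{s\notin S}b_s^2\Big)^{1/2}\Big]\le C\sqrt{pdL^6}\,\big(1+\sqrt{\bar G}\big)\le C\sqrt{pdL^8}.\qquad\square$$

## 2 Proof of Theorem 2

We apply Theorem 1 to two test functions. The total failure probability is at most $2n^{-2}\le1/n$.

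The choice $\psi(x)=\frac12\sqrt{1+x^2}$ gives (3), because $\mathbb E^*T'^2\le C$.

For (2), let $\chi=\sum_{s\in S}b_s^2$. Given $(S,\lambda)$, the variable $T'$ is a sum of independent centered terms. Its variance is at least $\chi$ and its fourth moment is at most $C$. If $\chi\ge1/2$, Hölder's inequality shows that $|T'|$ has conditional mean at least $c$. The positive part of $T'$ has half that mean. By the Paley–Zygmund inequality, there is $c_0>0$ such that
$$\Pr{}^*\{T'\ge c_0\mid S,\lambda\}\ge c_0\quad\text{whenever }\chi\ge1/2 .$$
The second test function is a small constant multiple of a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[c_0,\infty)$.

*Case 1: $\Pr^*\{\chi\ge1/2\}\ge1/4$.* For small enough $\beta_0$, Theorem 1 gives
$$\Pr{}^*\{T>0\}\ge c_0/4-C\sqrt{p\Gamma}\ge c_0/8 .$$
By (1), $T>0$ implies $\hat\mu(a)\ge\langle a,\theta\rangle-\|\theta\|/n$.

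*Case 2: $\Pr^*\{\chi<1/2\}>3/4$.* Consider the event
$$E=\{\chi<1/2,\ \hat\mu(a)<\infty,\ D>2\sigma/n\}.$$
In the general regime $\chi=1-\sigma^2/(nD)^2$, so $E$ is empty.

In the level regime, fix $S$ and let $\Phi(\lambda)=a^\top V^{-1}a$. This function is decreasing, and
$$-\frac{d\log\Phi}{d\log\lambda}=\frac{\lambda\,a^\top V^{-2}a}{a^\top V^{-1}a}=1-\chi .$$
On $E$ this quantity exceeds $1/2$ and $\log\Phi\in[-2L,0]$. So the values of $\log\lambda$ for which $E$ occurs have Lebesgue measure at most $4L$. Since $\log\lambda$ is uniform on an interval of length $8L$, we get $\Pr^*(E)\le1/2$.

In both regimes, therefore, with probability at least $1/4$ either $\hat\mu(a)=\infty$ or $D\le2\sigma/n$. By (3) and Markov's inequality, $|T|\le C$ with probability at least $7/8$. So with probability at least $1/8$, either $\hat\mu(a)=\infty$ or $|Y|\le C\sigma/n$. Together with (1), this proves (2) for every sufficiently small $\beta_0$. □

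## 3 Proof of Theorem 3

**From $\Pr^*$ to $M$ subsamples.** Consider the events $\{\hat\mu(a)\ge z\}$, indexed by $(a,z)\in\mathbb R^{d+1}$. Each is defined by two polynomial inequalities of bounded degree in the index, the matrix $V^{-1}$ and the fitted vector. Such a class has VC dimension at most $Cd$ [11].

For a class of VC dimension $h$, the frequencies in $M$ independent draws are uniformly within $C\sqrt{(h+\log(1/\delta))/M}$ of the probabilities, with probability at least $1-\delta$ [4, Section 3]. Apply this conditionally on the past in each round, with $\delta=n^{-2}$. The deviation is at most $C\beta^{3/2}$. Decreasing $\beta_0$ if necessary, with probability at least $1-1/n$ we have in every round
$$\sup_{a,z}\Big|\frac1M\sum_{j=1}^M\mathbb I\{\hat\mu^j(a)\ge z\}-\Pr{}^*\{\hat\mu(a)\ge z\}\Big|\le\frac\beta4 .\tag{S7}$$

Markov's inequality gives $\Pr(\mathcal B^c)\le1/n$. So (S7), (2) and (3) hold together with probability at least $1-3/n$. The complement contributes at most $6\|\theta\|$ to the regret.

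**Regret in one round.** On this event, (2) and (S7) give $\mathrm{UCB}_t(a)\ge\langle a,\theta\rangle-\varepsilon$ for all $a\in\mathcal A_t$. For a subsample of the first $t-1$ observations and the direction $a=A_t$, define
$$f_t=\Pr{}^*\{\hat\mu(A_t)=\infty\},\qquad w_t^2=\mathbb E^*\big[D^2\,\mathbb I\{\hat\mu(A_t)<\infty\}\big].$$
Suppose $f_t\le\beta/6$ and $A_t\ne0$. By (3) and Markov's inequality, the events
$$\{|T|>C/\beta\},\qquad\{D^2>6w_t^2/\beta,\ \hat\mu(A_t)<\infty\}$$
each have $\Pr^*$-probability at most $\beta/6$. By (1), it follows that
$$\Pr{}^*\big\{\hat\mu(A_t)>\langle A_t,\theta\rangle+\varepsilon+C\beta^{-3/2}w_t\big\}\le\beta/2 .$$
By (S7), $\mathrm{UCB}_t(A_t)$ is then at most this threshold. The same is trivially true if $A_t=0$. If $f_t>\beta/6$, we use the bound $2\|\theta\|$ on the regret of the round. In all cases, since $A_t$ maximizes the index, that regret is at most
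$$2\varepsilon+C\beta^{-3/2}w_t+12\|\theta\|f_t/\beta .\tag{S8}$$

**Summation.** Hold the whole trajectory fixed. We can compute all $f_t$ and $w_t$ from a single $\lambda$ and a single sequence of independent Bernoulli$(p)$ variables $h_1,\dots,h_n$. Put
$$V_t=\lambda I+\sum_{s\le t}h_sA_sA_s^\top,\qquad\ell_t=A_t^\top V_{t-1}^{-1}A_t,\qquad\omega_t=\mathbb E^*\frac{h_t\ell_t}{1+\ell_t}=p\,\mathbb E^*\frac{\ell_t}{1+\ell_t}.$$
The number $\omega_t$ is a function of $A_1,\dots,A_t$. The elliptical potential argument [1] gives
$$\sum_t\omega_t\le\mathbb E^*\sum_th_t\log(1+\ell_t)=\mathbb E^*\log\frac{\det V_n}{\det V_0}\le12dL .$$
Since $f_t=\Pr^*\{\ell_t>1\}\le2\omega_t/p$, we obtain $\sum_tf_t\le24dL/p$. We claim also that
$$\sum_tw_t^2\le\frac{\sigma^2}n+\frac2p\sum_t\rho_t^2\omega_t .\tag{S9}$$

In the level regime this follows from $w_t^2=\sigma^2\,\mathbb E^*[\ell_t\mathbb I\{\ell_t\le1\}]\le2\sigma^2\omega_t/p$.

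In the general regime, $h_t$ is independent of $\lambda,h_1,\dots,h_{t-1}$, so
$$w_t^2\le\frac{\sigma^2}{n^2}+\frac1p\,\mathbb E^*\sum_{s<t}h_s\rho_s^2\,h_t\mathbb I\{\ell_t\le1\}(A_t^\top V_{t-1}^{-1}A_s)^2 .$$
The Sherman–Morrison formula gives
$$h_t\mathbb I\{\ell_t\le1\}(A_t^\top V_{t-1}^{-1}A_s)^2\le2A_s^\top(V_{t-1}^{-1}-V_t^{-1})A_s .$$
The sum over $t>s$ telescopes to at most $2A_s^\top V_s^{-1}A_s$. As $h_sA_s^\top V_s^{-1}A_s=h_s\ell_s/(1+\ell_s)$, this proves (S9).

Finally, use $\|\cdot\|_2\le\|\cdot\|_q$, Jensen's inequality, the moment condition and the concavity of $x^{q/2}$:
$$\mathbb E\Big(\sum_t\rho_t^2\omega_t\Big)^{1/2}\le\Big(\mathbb E\sum_t\rho_t^q\omega_t^{q/2}\Big)^{1/q}\le\sigma\Big(\mathbb E\sum_t\omega_t^{q/2}\Big)^{1/q}\le\sigma\,n^{1/q-1/2}\sqrt{12dL}.$$
By Cauchy–Schwarz and (S9), $\mathbb E\sum_tw_t\le C\sigma n^{1/q}\sqrt{dL/p}$. Summing (S8) completes the proof. □

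## 4 Proof of Theorem 4

An environment can force any design by offering singleton action sets. It knows $\theta$, so it observes the past noise.

### 4.1 Part (a)

Let every coordinate of $\theta$ equal $1/(4\sqrt d)$. Force each coordinate vector $e_i$ exactly $d$ times, and let $\bar X_i$ be its average reward. Put
$$I=\Big\{i:\bar X_i\le-\frac1{4\sqrt d}\Big\},\qquad a=\frac1{\sqrt d}\sum_{i\in I}e_i .$$
A normalized sum of fair signs has fourth moment at most $3$. By symmetry and the Paley–Zygmund inequality, $\Pr\{i\in I\}\ge3/32$. Hence $|I|\ge d/32$ with probability at least $1/16$. On that event $\langle a,\theta\rangle\ge1/128$.

Fix such data. Let $N_i$ be the number of sampled observations of $e_i$. With probability at least $1-de^{-pd/8}$, all $N_i\ge pd/2$. Condition on such counts. Then all $N_i\ge1$, so $\hat\mu(a)$ is finite, and its mean is at most $-1/256$.

By Hoeffding's inequality for sampling without replacement, the sampled average at $e_i$ is sub-Gaussian with variance proxy $1/N_i$. These averages are independent. So $\hat\mu(a)$ has variance proxy at most $2/(pd)$, and
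$$\Pr{}^*\{\hat\mu(a)\ge0\}\le(d+1)e^{-cpd}\le\frac1{2Mn}.$$

Offer $\{0,a\}$ in each of the remaining rounds, of which there are at least $n/2$. The index of $0$ is $0$, and playing $0$ does not change the law of $\hat\mu(a)$. With probability at least $1/2$, every prediction at $a$ is negative and $a$ is never played. Thus $R_n\ge cn$. □

### 4.2 Part (b)

The notation of this subsection is local. We build a chain of $k$ links, with noise that grows rapidly along the chain. A link will be cut exactly when a single one of its observations is sampled and that observation has negative noise. The first cut link then determines the sign of the error.

**The noisy observations.** Let $N=\lceil1/p\rceil$, let $m$ be the least integer with $\binom m2\ge N$, and put $\delta=1/(32N^5)$. For small $c$, the hypothesis gives $N\le d^2$ and $k+1+k(m+1)\le d$.

Choose *chain* coordinates $e_0,\dots,e_k$. Give each link $i\in[k]$ its own *private* coordinates: one coordinate $g_i$ and a block of $m$ more. Let $z_{i,1},\dots,z_{i,N}$ be the indicator vectors of distinct pairs in that block. With $t_s=1+s/N$, link $i$ has regressors and noise
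$$x_{i,s}=t_se_{i-1}+t_s^{-1}e_i+g_i+\sqrt\delta\,z_{i,s},\qquad\eta_{i,s}=\rho_i\xi_{i,s},\qquad s\in[N].$$
The $\xi_{i,s}$ are independent fair signs, and $\rho_i=B^{i-k}$ for a number $B>1$ chosen below. Note that $\|x_{i,s}\|\le3$.

**The background matrix.** After the signs are seen, define a symmetric $m\times m$ matrix $\Omega_i$. It has unit diagonal, the entry $\xi_{i,s}/(2m)$ at the $s$th pair, and zeros elsewhere. Then
$$\tfrac12I\preceq\Omega_i\preceq\tfrac32I,\qquad z_{i,s}^\top\Omega_iz_{i,s}=2+\xi_{i,s}/m .$$
Put $\gamma=\big(1+\delta^{-1}+\delta(2-1/m)\big)^{-1}$. Let $Q$ be block diagonal with the following blocks:

* on the chain, the tridiagonal matrix with diagonal entries $4$ and adjacent entries $-\gamma$;
* on each $g_i$, the number $\delta$;
* on the other $m$ private coordinates of link $i$, the matrix $\Omega_i^{-1}$;
* on unused coordinates, the identity.

Then $\delta I\preceq Q\preceq6I$ and $e_0^\top Q^{-1}e_0\le1/2$. We first study the idealized error
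$$Y_0=e_0^\top V_0^{-1}Z,\qquad V_0=Q+\sum x_{i,s}x_{i,s}^\top,\qquad Z=\sum x_{i,s}\eta_{i,s},$$
where the sums run over the sampled observations.

**Reduction to the chain.** Suppose $r$ observations of link $i$ are sampled. Let $\alpha,\bar\alpha,\eta\in\mathbb R^r$ list their values of $t_s$, $t_s^{-1}$ and $\eta_{i,s}$, and let $H$ have rows $z_{i,s}^\top$. Eliminate the private coordinates from the linear system $V_0\vartheta=Z$. By the Woodbury identity, the link then acts on coordinates $i-1$ and $i$ through the weight matrix
$$W=\big(I+\delta^{-1}\mathbf 1\mathbf 1^\top+\delta H\Omega_iH^\top\big)^{-1},\qquad0\preceq W\preceq I .$$
It adds $(\alpha,\bar\alpha)^\top W(\alpha,\bar\alpha)$ to the matrix and $(\alpha,\bar\alpha)^\top W\eta$ to the right side. Both entries of the latter are at most $2N\rho_i$ in absolute value.

The reduced matrix $J$ is positive definite and tridiagonal. Its diagonal entries lie in $[4,4+5N]$, and
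$$J_{i-1,i}=-b_i,\qquad b_i=\gamma-\alpha^\top W\bar\alpha .$$
There are three cases.

* If $r=0$, then $b_i=\gamma$.
* If $r=1$, then $b_i=\gamma-\big(1+\delta^{-1}+\delta(2+\xi_{i,s}/m)\big)^{-1}$. This is $0$ if $\xi_{i,s}=-1$, and at least $2\delta^3/(25m)$ otherwise.
* If $r\ge2$, let $\Pi=I-\mathbf 1\mathbf 1^\top/r$. Then $\|W-\Pi\|\le\delta+3\delta N\le4\delta N$, and
$$\alpha^\top\Pi\bar\alpha=-\frac1r\sum_{s<s'}\frac{(t_s-t_{s'})^2}{t_st_{s'}}\le-\frac1{4N^3},$$
where the sum is over sampled pairs. Since $\|\alpha\|\|\bar\alpha\|\le2N$, we get $\alpha^\top W\bar\alpha\le-1/(4N^3)+8\delta N^2=0$. So $b_i\ge\gamma$.

Call link $i$ *cut* if $r=1$ and the sampled sign is negative. We have shown that $b_i=0$ for cut links and $b_i\ge d^{-C}$ for all others. The links are cut independently, each with probability $\frac12Np(1-p)^{N-1}\ge1/8$. Hence some link is cut with probability at least $1-(7/8)^k$.

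**The first cut link dominates.** Let $i$ be the first cut link, and put $G=J^{-1}e_0$. Then $Y_0$ is the inner product of $G$ with the reduced right side. Since $b_i=0$, we have $G_j=0$ for $j\ge i$.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, so $G\ge0$. The rows of $JG=e_0$ therefore give $J_{00}G_0\ge1$ and $J_{jj}G_j\ge b_jG_{j-1}$. For an absolute constant $C_1$, it follows that
$$G_0\ge d^{-C_1},\qquad G_j\ge d^{-C_1}G_{j-1}\quad(1\le j<i).$$

Link $i$ contributes $-t_s\gamma\rho_iG_{i-1}\le-\gamma\rho_iG_{i-1}$ to $Y_0$, and later links contribute nothing. A link $j<i$ contributes at most
$$2N\rho_j(G_{j-1}+G_j)\le4N\rho_iG_{i-1}\,(d^{C_1}/B)^{i-j}.$$
Choose $B=16Nd^{C_1}/\gamma\le d^C$. The earlier links then contribute at most $\gamma\rho_iG_{i-1}/2$ in total. For an absolute constant $C_2$,
$$Y_0\le-\tfrac12\gamma\rho_iG_{i-1}\le-d^{-C_2k}.\tag{S10}$$

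**Realizing the background.** Take $a=e_0/3$ and $\theta=3n^{-1/8}e_0$. First force the actions $x_{i,s}/3$, with noise $\eta_{i,s}$.

Next write $Q=\sum_{j=1}^dq_jq_j^\top$ by the spectral theorem, and put $n'=\lfloor n/(4d)\rfloor$. Force each action $q_j/(3\sqrt{pn'})$ exactly $n'$ times, with zero noise. If the constant in $n\ge d^{Ck}$ is large, then $pn'\ge n^{0.9}$, all actions lie in the unit ball, and at most $n/2$ rounds are used.

By Chernoff's inequality, with probability at least $1-1/n$ each of these $d$ actions is sampled $(1\pm n^{-1/3})pn'$ times. On that event
$$\|9V-V_0\|\le6n^{-1/3}+9\lambda\le7n^{-1/3}.$$
We have $V_0\succeq\delta I$ and $\|Z\|\le3kN$. It follows that, for an absolute constant $C_3$,
$$|Y-Y_0|\le d^{C_3}n^{-1/3},\qquad a^\top V^{-1}a=e_0^\top(9V)^{-1}e_0\le\tfrac12+d^{C_3}n^{-1/3}.$$
Take the constant in $n\ge d^{Ck}$ large compared with $C_2$ and $C_3$. Then $\hat\mu(a)$ is finite, and (S10) gives $Y\le-2n^{-1/8}$ whenever some link is cut. By (1), $\hat\mu(a)<0$ in that case. The two excluded events have total probability at most $(7/8)^k+1/n$. □
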